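\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\res}{\mathbf{r}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathcal{R}}

\title{How Much Regularization Do Auto-Encoders Need\\ to Learn Sparse Representation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auto-encoders tend to learn sparse codes even when nothing in their objective asks for sparsity. Arpit, Zhou, Ngo and Govindaraju explained this by showing that a gradient step lowers the mean pre-activation of a unit when the bias gradient of the regularizer exceeds a threshold. Their threshold grows like $\sqrt n$ in the input dimension $n$, and it assumes i.i.d.\ Gaussian reconstruction residuals. We find the optimal threshold, both under that assumption and for arbitrary centered residuals. It is free of the dimension and vanishes as the unit becomes sparse. For Gaussian data, and for Gaussian scale mixtures under a mirrored initialization, we then lower the threshold to zero: at every step and for all weights, the mean pre-activation falls for all units outside a set of total activity $O(n)$. It follows that training $m$ rectified units of unit length brings the time-averaged activation fraction down to $O(n/m)$, however weak the regularizer, and this order is optimal. Finally, for every data distribution, we show that the exact de-noising objective dominates an $\ell_0$ penalty, and we find the best constant.
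\end{abstract}

\section{Introduction}

Sparse codes are among the most familiar products of unsupervised learning. Auto-encoders (AEs) produce them under an explicit sparsity penalty, and also under de-noising \citep{vincent} and contractive \citep{rifai} training, where the hidden biases are observed to become negative \citep{konda}.

The main theorem of \citet{arpit} gives a common reason. Suppose that the data are whitened and that the coordinates of the residual are i.i.d.\ $\mathcal N(0,\sigma_r^2)$. Then a gradient step on $\J_{AE}+\lambda\R$ lowers the mean pre-activation of unit $j$ provided that
\begin{equation}\label{eq:old}
\lambda\,\frac{\partial\R}{\partial b_j}>2\sigma_r\sqrt n\,\lVert\W_j\rVert .
\end{equation}
For the $\ell_1$ penalty the left side is at most $\lambda$. With $\sigma_r$ and the weight lengths fixed, the theorem therefore needs $\lambda$ of order $\sqrt n$. Its residual assumption concerns the outcome of training and cannot be checked in advance. It also does not give the level of sparsity that is reached.

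Later theory has taken other routes, and we know of no improvement of \eqref{eq:old}. One line of work assumes a sparse generative model and studies the recovery of its dictionary \citep{rangamani,nwh,chen25}. Another describes wide tied AEs by a mean field limit \citep{nguyen}. For supervised networks, \citet{li} prove that the gradient on a positive pre-activation is positive on average over random output weights. \citet{shvetsov} study the resulting drift at and near initialization, and \citet{peng} relate activation sparsity to flat minima. \citet{poole} and \citet{bricken} identify implicit penalties through which noise favours sparsity. Our aim is a bound on the activation fraction that holds at finite width, for arbitrary weight directions, and without a planted sparse code.

We proceed in two parts. Part I replaces \eqref{eq:old} by the optimal condition for arbitrary whitened data (Theorem~\ref{th:threshold}). It then shows that for Gaussian and scale mixture data, a non-negative bias gradient already suffices outside a set of units of small total activity (Theorem~\ref{th:zero}). Each result gives a sparsity level along training (Theorems~\ref{th:level} and~\ref{th:width}). Part II applies the analysis to the standard AE objectives. Section~\ref{sec:extremal} shows how tight the bounds are. All proofs are in the appendix.

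\section{Auto-Encoders and Their Level of Sparsity}

We study the tied AE with linear decoding and squared loss. For an input $\x\in\mathbb R^n$ and a matrix $\W\in\mathbb R^{m\times n}$ with rows $\W_j$ of length $w_j>0$, put
\[
a_j=\W_j\x+b_j,\qquad h_j=s(a_j),\qquad \y=\W^T\mathbf h+\mathbf b_d,\qquad \res=\x-\y,\qquad \J_{AE}=\E\lVert\res\rVert^2 .
\]
The decoder bias $\mathbf b_d$ may be zero. The activation $s$ is non-decreasing and $1$-Lipschitz, so $s'\in[0,1]$. For ReLU we take $s'(a)=\mathbf 1\{a>0\}$. Given a regularizer $\R$, a coefficient $\lambda\ge0$ and a learning rate $\eta>0$, the encoder biases follow the population gradient:
\begin{equation}\label{eq:update}
b_j^{t+1}=b_j^t-\eta\Big(\frac{\partial\J_{AE}}{\partial b_j}+\lambda\frac{\partial\R}{\partial b_j}\Big),
\qquad
\frac{\partial\J_{AE}}{\partial b_j}=-2\,\E[s'(a_j)\,\W_j\res].
\end{equation}
The weights may be updated by any rule that respects the hypotheses of the statement at hand. Expectations are taken with the parameters held fixed, and we drop the index $t$ when it is clear. We write $\varphi$ and $\Phi$ for the density and distribution function of a standard normal variable $g$.

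\subsection{Part I: How strong must the regularizer be?}

\subsubsection{The optimal threshold for arbitrary data}

\begin{assumption}\label{as:white}
The data are whitened: $\E[\x]=\mathbf 0$ and $\E[\x\x^T]=\mathbf I$.
\end{assumption}

Define the \emph{activity} $q_j$ of a unit and its \emph{residual level} $v_j$ by
\[
q_j=\E[s'(a_j)],\qquad v_j^2=\E[(\W_j\res)^2].
\]
For ReLU, $q_j=\Pr(h_j>0)$, so $\frac1m\sum_jq_j$ is the average activation fraction measured by \citet{arpit}. For Softplus, $s'=1-e^{-s}$, so $\Pr(h_j>\delta)\le q_j/(1-e^{-\delta})$.

The residual acts on a bias only through the inputs to which the unit responds. The following lemma makes this quantitative.

\begin{lemma}\label{lem:grad}
We have $\lvert\partial\J_{AE}/\partial b_j\rvert\le2v_j\Gamma(q_j)$, where one may take
\begin{enumerate}
\item[(a)] $\Gamma(q)=\sqrt q$, with no condition on the residual;
\item[(b)] $\Gamma(q)=\sqrt{q(1-q)}$, if $\W_j\res$ has mean zero;
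\item[(c)] $\Gamma(q)=\varphi(\Phi^{-1}(q))$, with $\Gamma(0)=\Gamma(1)=0$, if $\W_j\res$ is a centered Gaussian.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:threshold}
Let Assumption~\ref{as:white} hold and let $\Gamma$ be given by any applicable case of Lemma~\ref{lem:grad}. \textbf{If} at iteration $t$
\begin{equation}\label{eq:new}
\lambda\,\frac{\partial\R}{\partial b_j}>2v_j\,\Gamma(q_j),
\end{equation}
\textbf{then} $\E[a_j^{t+1}]<\E[a_j^t]$ \textbf{and} $\var[a_j^{t+1}]=\lVert\W_j^{t+1}\rVert^2$.
\end{theorem}

\paragraph{Interpretation:} Under the residual assumption of \citet{arpit}, case (c) applies with $v_j=\sigma_rw_j$. The right side of \eqref{eq:new} is then smaller than that of \eqref{eq:old} by a factor of at least $\sqrt{2\pi n}$, so Theorem~\ref{th:threshold} contains their theorem. Cases (b) and (c) are optimal for every $n$ and every activity (Proposition~\ref{pr:tight}). Since the threshold shrinks with $q_j$, a regularizer can stay above it until the unit is very sparse. The next result gives the level reached by penalties such as $\R=\sum_j\E[h_j]$, for which $\partial\R/\partial b_j=q_j$.

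\begin{theorem}\label{th:level}
Let Assumption~\ref{as:white} hold, let $s'(a)\to0$ as $a\to-\infty$, and let $\lambda,v,c>0$. Suppose that case (b) of Lemma~\ref{lem:grad} applies to unit $j$ at all iterations, or that case (c) does. Let $q_*$ be the root in $(0,1)$ of $\lambda q=2v\Gamma(q)$. \textbf{If} $w_j\le c$, $v_j\le v$ and $\partial\R/\partial b_j\ge q_j$ at all iterations, \textbf{then} for all $T\ge1$
\[
\frac1T\sum_{t<T}q_j^t\le q_*+\frac CT,
\]
where $C$ depends only on $s,c,v,\lambda,\eta$ and $b_j^0$. In case (b), $q_*=4v^2/(\lambda^2+4v^2)$. In case (c), $q_*\le\exp(-\lambda^2/(8v^2))$.
\end{theorem}

\subsubsection{Can the threshold be lowered to zero?}

Theorem~\ref{th:threshold} allows the other units to leave the worst possible residual. For the data below they cannot do so, and we need no assumption on the size or shape of the residual. Call a network \emph{mirrored} if $\mathbf b_d=\mathbf 0$ and its units come in pairs $(\W_j,b_j)$, $(-\W_j,b_j)$.

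\begin{assumption}\label{as:data}
One of the following holds.
\begin{enumerate}
\item[(G)] $\x\sim\mathcal N(\mathbf 0,\mathbf I)$, $\E[\res]=\mathbf 0$, and $s'$ is non-decreasing, non-constant and log-concave, as it is for ReLU and Softplus. In this case set $\kappa=2$ and $\tau=1$.
\item[(M)] $\x=\tau\mathbf g$, where $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I)$ and $\tau>0$ is an independent scale with $\E[\tau^2]=1$. The activation is ReLU and the network is mirrored. In this case set $\kappa=4$.
\end{enumerate}
\end{assumption}

The conditions on the network can be arranged before training. In (G), $\E[\res]=\mathbf 0$ says that the decoder bias is kept at its optimum. In (M), the substitution $\x\mapsto-\x$ exchanges the two units of a pair and changes the sign of $\res$. The two units therefore have equal bias gradients and opposite weight gradients, both for $\J_{AE}$ and for the objectives of Part II. So gradient descent, with or without rescaling the rows, keeps a mirrored network mirrored. The laws in (M) may have heavy tails, and are a standard model for the local statistics of natural images \citep{wainwright}.

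Put $\nu_j=\E[s'(a_j)\W_j\x]$, which is positive under Assumption~\ref{as:data}, and $K_j=\E[s'(a_j)\W_j\y]/\nu_j$. Then
\begin{equation}\label{eq:K}
\frac{\partial\J_{AE}}{\partial b_j}=2\nu_j(K_j-1).
\end{equation}
Thus $K_j$ is the gain of the whole network as seen by unit $j$, and the loss lowers the bias when this gain exceeds one. For a set $A$ of units, define its \emph{total activity} $N_A=\sum_{j\in A}w_j^2q_j$. Our central estimate says that a set of large total activity must see a large gain.

\begin{lemma}\label{lem:gain}
Under Assumption~\ref{as:data}, every $K_j$ is non-negative, and every set $A$ of units satisfies
\[
\sum_{j\in A}w_j^2q_jK_j\ \ge\ \frac{N_A^2}{\kappa n}.
\]
\end{lemma}

\begin{theorem}\label{th:zero}
Let Assumption~\ref{as:data} hold at iteration $t$, with any width, any $\lambda\ge0$ and any $\eta>0$. \textbf{If} $\partial\R/\partial b_j\ge0$ for all $j$, \textbf{then} $\E[a_j^{t+1}]<\E[a_j^t]$ for all $j$ outside a set $U$ with
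\[
\sum_{j\in U}\lVert\W_j^t\rVert^2\,q_j^t\le\kappa n .
\]
In particular, $\sum_{j=1}^m\lVert\W_j\rVert^2q_j\le\kappa n$ at every such point that is stationary in the encoder biases.
\end{theorem}

\paragraph{Interpretation:} Take ReLU and rows of unit length. Among the units that fire on at least a fraction $p$ of the data, at most $\kappa n/p$ can avoid a decrease, however wide the network is. At stationary points, including poor local minima and saddle points, the average activation fraction is at most $\kappa n/m$. The theorem is informative for over-complete networks, and there it asks only that the regularizer not push the biases up. For convex activations this holds for both families of regularizers in \citet[Corollaries 1 and 2]{arpit}.

The exceptional set may change from step to step, and training need not converge. The same level is nevertheless reached on average over time.

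\begin{theorem}\label{th:width}
Let Assumption~\ref{as:data} hold at all iterations, with ReLU and rows of unit length. Suppose $\Lambda:=\E[\tau^{-2}]^{1/2}$ is finite (in case (G), $\Lambda=1$). \textbf{If} $b_j^0\le0$ and $\partial\R/\partial b_j\ge0$ for all units and iterations, \textbf{and} $\eta\le1/(10\Lambda)$, \textbf{then} for every $\lambda\ge0$ and $T\ge1/\eta$
\[
\frac1T\sum_{t<T}\ \frac1m\sum_{j=1}^m\Pr(h_j^t>0)\ \le\ \frac1{1-3\eta\Lambda}\Big(\frac{\kappa n}m+\frac{2\Lambda+\log(\eta T)}{\eta T}\Big).
\]
\end{theorem}

Neither the admissible learning rate nor the error term depends on $n$, $m$ or the weights. For fixed $\eta$ and $\Lambda$ and for $m\ge2n$, the bound is $O(n/m)$ after $O(\frac mn\log\frac mn)$ steps.

\subsection{Part II: How sparse are the standard Auto-Encoders?}

In this part $s$ is ReLU. Let $H(z)=\E(g+z)_+=\varphi(z)+z\Phi(z)$. This function increases from $0$ to $\infty$, and $H'=\Phi$.

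\paragraph{1) Sparse Auto-Encoder (SAE):} Both $\R=\sum_j\E[h_j]$ and the penalty $-\sum_j\log(1-\E[h_j])$ used by \citet{arpit} satisfy $\partial\R/\partial b_j\ge q_j$. For Gaussian data this controls every unit at every iteration.

\begin{theorem}\label{th:sae}
Let (G) hold at all iterations, with rows of unit length. For $\lambda>0$ define $b_*$ by $H(-b_*)=\lambda/2$. \textbf{If} $\partial\R/\partial b_j\ge q_j$ at all iterations \textbf{and} $\eta\le2/(1+\lambda)$, \textbf{then} for all $t\ge0$
\[
\E[a_j^t]\le b_*+(1-2\eta\theta)^t(b_j^0-b_*)_+,\qquad \theta=\min_{z\in\{b_*,\,b_j^0\}}\Phi(z)\Phi(-z).
\]
Hence $\limsup_t\Pr(h_j^t>0)\le\Phi(b_*)$. This level is attained with orthonormal rows and $\R=\sum_j\E[h_j]$, and $\Phi(b_*)\sim\Phi(-\lambda/2)$ as $\lambda\to\infty$.
\end{theorem}

\paragraph{2) Contractive and Marginalized De-noising Auto-Encoders (CAE, mDAE):} For rows of unit length both penalties equal $\sum_j\E[s'(a_j)^2]$ \citep[Remarks 1 and 2]{arpit}. Back-propagation on individual samples assigns this penalty a zero bias gradient. Condition \eqref{eq:old} then fails, but Theorems~\ref{th:zero} and~\ref{th:width} apply. If the expectation is taken before differentiating, the bound improves with $\lambda$.

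\begin{corollary}\label{cor:cae}
Under (G) with rows of unit length, $\E\lVert\mathbf h\rVert_0\le(2-\lambda)n$ wherever $\J_{AE}+\lambda\sum_j\E[s'(a_j)^2]$ is stationary in the encoder biases.
\end{corollary}

\paragraph{3) De-noising Auto-Encoder (DAE):} Let $\tilde\x=\x+\sigma\boldsymbol\xi$, where $\sigma>0$ and $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent of $\x$. Put $\bar\y=\E_{\boldsymbol\xi}[\y(\tilde\x)]$. The bias--variance decomposition gives the exact identity
\begin{equation}\label{eq:dae}
\J_{DAE}:=\E\lVert\x-\y(\tilde\x)\rVert^2=\E\lVert\x-\bar\y\rVert^2+\sigma^2\R_\sigma,\qquad \R_\sigma=\sigma^{-2}\,\E\lVert\y(\tilde\x)-\bar\y\rVert^2 .
\end{equation}
The first term is the loss of an AE whose $j$th activation is $a\mapsto\sigma w_jH(a/(\sigma w_j))$. This activation has derivative in $[0,1]$. The proof of Theorem~\ref{th:threshold} treats each unit separately, so it applies with $\lambda=\sigma^2$.

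\begin{theorem}\label{th:dae}
For every data distribution with finite second moments and all parameters, with $z_j=a_j/(\sigma w_j)$,
\[
\frac{\partial\R_\sigma}{\partial b_j}\ge\frac{2w_j^3}\sigma\,\E[H(z_j)\Phi(-z_j)]>0
\qquad\textbf{and}\qquad
\sum_{j=1}^mw_j^4\Pr(h_j>0)\le\frac{2\pi}{\pi-1}\cdot\frac{\J_{DAE}}{\sigma^2}.
\]
Here $a_j$ and $h_j$ are computed on the clean input. The constant $2\pi/(\pi-1)$ is the best possible.
\end{theorem}

With rows of unit length, any training method thus leaves at most $2.94\,\J_{DAE}/\sigma^2$ active units per input on average, at any width. \citet{arpit} observed that ReLU DAEs become sparse although their second order penalty gives no bias gradient, and attributed this to finite sampling of the noise. Theorem~\ref{th:dae} shows that a strictly positive bias gradient is present even when the noise is averaged exactly. For Gaussian data we can also remove the dependence on the loss.

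\begin{corollary}\label{cor:dae}
Let $\x\sim\mathcal N(\mathbf 0,\mathbf I)$ and let the rows have unit length. Wherever $\J_{DAE}$ is stationary in the encoder and decoder biases, $\E\lVert\mathbf h(\tilde\x)\rVert_0\le2n/(1+\sigma^2)$.
\end{corollary}

\section{Extremal Analysis and Observations}\label{sec:extremal}

We test the bounds on ReLU networks whose gradients can be computed exactly.

\subsection{Sparsity at the threshold}

\begin{proposition}\label{pr:tight}
Fix $n\ge1$ and $q,\sigma_r\in(0,1)$, and fix case (b) or (c) of Lemma~\ref{lem:grad}. There are whitened data, a network with $\mathbf b_d=\mathbf 0$, and a unit $j$ such that $q_j=q$ and $\partial\J_{AE}/\partial b_j=-2v_j\Gamma(q)$. The residual has i.i.d.\ centered coordinates of variance $\sigma_r^2$, which are Gaussian in case (c). The level $q_*$ of Theorem~\ref{th:level} is attained on the same networks.
\end{proposition}

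For this unit, \eqref{eq:new} is necessary as well as sufficient. The example in case (c) satisfies the data and residual assumptions of \citet{arpit}, so those assumptions allow no smaller function $\Gamma$.

\subsection{Sparsity in wide networks}

The order $n/m$ is attained by codes in which all units share the work equally.

\begin{proposition}\label{pr:frame}
Let $\x\sim\mathcal N(\mathbf 0,\mathbf I)$ and $\R=\sum_j\E[h_j]$, and fix $\lambda\ge0$. Let $n$ run through the powers of $4$, and let $m=2nL$ with $L\le n/2$ and $L\to\infty$. For large $n$ there is a mirrored network, with rows of unit length and negative biases, that is stationary in the encoder biases and in which every unit has activity $(1+o(1))\,n/m$.
\end{proposition}

Holding these weights fixed shows that $\kappa$ cannot be replaced by a constant below $1$ in Theorem~\ref{th:zero} or, as $\eta\to0$, in Theorem~\ref{th:width}.

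\subsubsection{Why do the weight lengths and the data matter?}

Take $L$ copies of each of the rows $\pm\mathbf e_i^T/\sqrt L$, with zero biases and Gaussian data. Then $\y=\x$, so the network is stationary for $\lambda=0$. Every unit fires half of the time, while $\sum_jw_j^2q_j=n$. The factors $w_j^2$ in Theorem~\ref{th:zero} are therefore needed. This agrees with the finding of \citet{arpit} that fixing the weight lengths gives better and more predictable sparsity.

Next let $n=1$ and let $x=\pm1$ with equal probability. Take $m\ge2$ units with $W_j=1$ and $b_j=-1+2/m$, and let $b_d=-1$. Again $y=x$, but now $\sum_jw_j^2q_j=m/2$. So Theorem~\ref{th:zero} is false for general whitened data.

\section{Conclusion and Discussion}

We have shown the following. a) The bias gradient needed to lower a unit's mean pre-activation is at most $2v_j\Gamma(q_j)$, and this is optimal for centered and for Gaussian residuals. b) For Gaussian data, and for scale mixtures with a mirrored network, no positive threshold is needed outside a set of total activity $O(n)$. Over-completeness and fixed weight lengths then give an activation fraction of the optimal order $n/m$. c) The exact de-noising objective controls the $\ell_0$ norm of the code for all data.

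Our statements about training concern population gradients, and Theorems~\ref{th:level} and~\ref{th:width} bound time averages. The best constant in Theorem~\ref{th:zero} is determined only within a factor of $2$ in (G) and $4$ in (M). Our upper bounds on activity also do not rule out dead units. Proposition~\ref{pr:frame} shows that evenly distributed sparse codes exist, and it remains open when training finds them.

\appendix
\section{Supplementary Proofs}

\subsection{Arbitrary data}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Write $f=s'(a_j)$, $Z=\W_j\res$ and $q=q_j$. By \eqref{eq:update} we must bound $\lvert\E[fZ]\rvert$. Since $0\le f\le1$, we have $\E[f^2]\le q$ and $\var f\le q(1-q)$. The Cauchy--Schwarz inequality gives (a). It also gives (b), because then $\E[fZ]=\cov(f,Z)$.

Case (c) is the Neyman--Pearson argument. By (b) we may assume $v_j>0$ and $0<q<1$. Put $g=Z/v_j$ and $c=-\Phi^{-1}(q)$. Pointwise, $f\cdot(g-c)\le(g-c)_+$. Taking expectations gives $\E[fg]-cq\le\varphi(c)-cq$, so $\E[fg]\le\Gamma(q)$. The same argument applies to $-g$.
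\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
By Assumption~\ref{as:white}, $\E[a_j^t]=b_j^t$ and $\var[a_j^t]=\lVert\W_j^t\rVert^2$ for all weights. By Lemma~\ref{lem:grad} and \eqref{eq:new}, the bracket in \eqref{eq:update} is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:level}]
In both cases $\Gamma$ is strictly concave (in (c), $\Gamma''=-1/\Gamma$), vanishes at $0$ and $1$, and has infinite slope at $0$. So $G(q)=\lambda q-2v\Gamma(q)$ is strictly convex with a unique root $q_*$ in $(0,1)$, and $\gamma:=G'(q_*)>0$. Moreover $G\le0$ on $[0,q_*]$, and $\gamma(q-q_*)\le G(q)\le\lambda$ on $[0,1]$. Lemma~\ref{lem:grad} gives
\[
b_j^{t+1}\le b_j^t-\eta G(q_j^t).
\]
Choose $B_0$ such that $s'\le q_*/2$ on $(-\infty,-B_0]$, and let $B=B_0+c\sqrt{2/q_*}$. If $b_j\le-B$, Chebyshev's inequality gives $\Pr(a_j>-B_0)\le q_*/2$, and so $q_j\le q_*$.

Let $P^t=(b_j^t+B+\eta\lambda)_+$. We claim that $P^{t+1}\le P^t-\eta G(q_j^t)$. If $b_j^t>-B$, this holds because $G\le\lambda$, so $b_j^t-\eta G(q_j^t)+B+\eta\lambda>0$. If $b_j^t\le-B$, then $G(q_j^t)\le0$, and the claim holds because the positive part is non-decreasing and $1$-Lipschitz. Summing gives $\eta\gamma\sum_{t<T}(q_j^t-q_*)\le P^0$, so we may take $C=P^0/(\eta\gamma)$.

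In case (b), the value of $q_*$ follows by squaring its equation. In case (c), let $E=\{g>-\Phi^{-1}(q_*)\}$ and $u=\E[g\mid E]=\Gamma(q_*)/q_*=\lambda/(2v)$. Jensen's inequality gives $e^{u^2}\le\E[e^{ug}\mid E]\le e^{u^2/2}/q_*$. Hence $q_*\le e^{-u^2/2}$.
\end{proof}

\subsection{The gain inequality}

We use two classical facts. Let $\E_u$ and $\cov_u$ refer to jointly Gaussian standard variables $X,Y$ with correlation $u$, and let $P_uf(z)=\E f(uz+\sqrt{1-u^2}\,g)$. The first fact is the Gaussian interpolation formula \citep{price}. If $F$ is non-decreasing and either bounded or Lipschitz, and $G$ is Lipschitz, then for $\rho\in[-1,1]$
\begin{equation}\label{eq:price}
\cov_\rho(F(X),G(Y))=\int_0^\rho\!\int P_uG'(z)\,\varphi(z)\,dF(z)\,du .
\end{equation}
For Lipschitz $F$ the inner integral equals $\E_u[F'(X)G'(Y)]$. The stated form follows from the one for smooth functions by mollification, since $P_uG'$ is bounded and continuous for $\lvert u\rvert<1$. Note that $\rho\int_0^\rho D(u)\,du\ge0$ whenever $D\ge0$, for either sign of $\rho$.

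The second fact is Chebyshev's association inequality. Reweighting a law on $\mathbb R$ by a non-decreasing density cannot lower the mean of a bounded non-decreasing function.

Case (G) needs the next lemma. For indicator functions it is a bound on bivariate normal probabilities; see \citet{willink} for related bounds in that case.

\begin{lemma}\label{lem:pair}
Let $f_1,f_2:\mathbb R\to[0,1]$ be non-decreasing, non-constant and log-concave, and let $\lvert u\rvert<1$. Put $M_i(\alpha)=\E f_i(g+\alpha)$, $\ell_i=M_i'(0)/M_i(0)>0$ and $C(\alpha,\beta)=\E_u[f_1(X+\alpha)f_2(Y+\beta)]$. Then at $(0,0)$
\[
\frac{\partial_1C}{\ell_1}+\frac{\partial_2C}{\ell_2}\ge C .
\]
\end{lemma}

\begin{proof}
The functions $M_i$ and $C$ are Gaussian convolutions, hence smooth, and $\partial_1C,\partial_2C\ge0$. By symmetry assume $\ell_1\ge\ell_2$.

Suppose $u\ge0$. Substituting $z=X+\alpha$ gives
\[
\frac{C(\alpha,\alpha)}{M_1(\alpha)}=\int\E f_2\big(uz+(1-u)\alpha+\sqrt{1-u^2}\,g\big)\,\pi_\alpha(dz),
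\]
where $\pi_\alpha$ is the probability law with density proportional to $f_1(z)\varphi(z-\alpha)$. The integrand is non-decreasing in both $z$ and $\alpha$. For $\alpha<\alpha'$, the law $\pi_{\alpha'}$ is $\pi_\alpha$ reweighted by the increasing function $e^{(\alpha'-\alpha)z}$. So the ratio is non-decreasing in $\alpha$. Differentiating at $0$ gives $\partial_1C+\partial_2C\ge\ell_1C$. Divide by $\ell_1$ and use $\ell_2\le\ell_1$.

Suppose $u<0$. Now write
\[
\frac{C(\alpha,0)}{M_1(\alpha)}=\int P_uf_2(z)\,\mu_\alpha(dz),
\]
where $\mu_\alpha$ has density proportional to $f_1(z+\alpha)\varphi(z)$. For $\alpha<\alpha'$, the law $\mu_\alpha$ is $\mu_{\alpha'}$ reweighted by $f_1(z+\alpha)/f_1(z+\alpha')$. By log-concavity, this function is non-decreasing where its denominator is positive. Since $P_uf_2$ is non-increasing, the ratio $C(\alpha,0)/M_1(\alpha)$ is non-decreasing in $\alpha$. Hence $\partial_1C\ge\ell_1C$, which suffices.
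\end{proof}

From now on, $\rho_{jk}=\W_j\W_k^T/(w_jw_k)$.

\begin{proof}[Proof of Lemma~\ref{lem:gain} in case (G)]
The variables $X_j=\W_j\x/w_j$ are standard normal with correlations $\rho_{jk}$. Let $f_j(z)=s'(w_jz+b_j)$. Then $s'(a_j)=f_j(X_j)$, and $h_j$ is a function of $X_j$ with derivative $w_jf_j$. Let $\ell_j$ and $C_u^{jk}$ be the quantities of Lemma~\ref{lem:pair} for the pair $(f_j,f_k)$, with $C_u^{jk}$ and its derivatives evaluated at $(0,0)$. Then
\[
\partial_1C_u^{jk}=\int P_uf_k\,\varphi\,df_j=\partial_2C_u^{kj},\qquad \nu_j=w_j\E[gf_j(g)]=w_jq_j\ell_j .
\]
Since $\E[\y]=\mathbf 0$, formula \eqref{eq:price} gives
\begin{equation}\label{eq:terms}
\E[s'(a_j)\W_j\y]=\sum_kw_jw_k\rho_{jk}\cov(s'(a_j),h_k)=\sum_kw_jw_k^2\,\rho_{jk}\int_0^{\rho_{jk}}\partial_1C_u^{jk}\,du .
\end{equation}
Every term is non-negative, so $K_j\ge0$. Drop the terms with $k\notin A$, symmetrize in $j$ and $k$, and apply Lemma~\ref{lem:pair}:
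\begin{align*}
\sum_{j\in A}w_j^2q_jK_j
&\ge\frac12\sum_{j,k\in A}w_j^2w_k^2\,\rho_{jk}\int_0^{\rho_{jk}}\Big(\frac{\partial_1C_u^{jk}}{\ell_j}+\frac{\partial_2C_u^{jk}}{\ell_k}\Big)du\\
&\ge\frac12\sum_{j,k\in A}w_j^2w_k^2\,\rho_{jk}\int_0^{\rho_{jk}}C_u^{jk}\,du
=\frac12\sum_{j,k\in A}\W_j\W_k^T\cov(h_j,h_k).
\end{align*}
The last step is \eqref{eq:price} again. The final expression equals $\frac12\E\lVert\y_A\rVert^2$, where $\y_A=\sum_{j\in A}\W_j^T(h_j-\E h_j)$. Gaussian integration by parts (Stein's lemma) gives $\E[\x^T\y_A]=\sum_{j\in A}w_j\E[X_jh_j]=N_A$. By Cauchy--Schwarz, $\E\lVert\y_A\rVert^2\ge N_A^2/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain} in case (M)]
Let $\beta_j=b_j/w_j$ and $X_j=\W_j\mathbf g/w_j$. Then $h_j=\tau w_j(X_j+\beta_j/\tau)_+$, $q_j=\E\Phi(\beta_j/\tau)$ and $\nu_j=w_j\E[\tau\varphi(\beta_j/\tau)]$. A mirrored network computes an odd function, so $\E[\y\mid\tau]=\mathbf 0$. Apply \eqref{eq:price} conditionally on $\tau$, with $dF$ the unit mass at $-\beta_j/\tau$. This gives
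\begin{equation}\label{eq:mix}
K_j=\sum_kw_k^2\,\rho_{jk}\int_0^{\rho_{jk}}\E^{(j)}[D_u^{jk}]\,du,\qquad
D_u^{jk}=\Phi\Big(\frac{\beta_k-u\beta_j}{\tau\sqrt{1-u^2}}\Big),
\end{equation}
where $\E^{(j)}$ refers to the law of $\tau$ reweighted by the increasing function $\tau\varphi(\beta_j/\tau)$. In particular $K_j\ge0$. The partner of unit $k$ has the same $w_k$ and $\beta_k$ and the opposite $\rho_{jk}$. Averaging over partners,
\[
K_j=\frac12\sum_kw_k^2\,\lvert\rho_{jk}\rvert\int_0^{\lvert\rho_{jk}\rvert}\E^{(j)}[D_u^{jk}+D_{-u}^{jk}]\,du .
\]
We claim that the integrand is at least $q_k$ when $\beta_k\ge\beta_j$ and $0\le u<1$. If $\beta_k>0$, the two arguments of $\Phi$ have a positive sum, so $D_u^{jk}+D_{-u}^{jk}\ge1\ge q_k$. If $\beta_j\le\beta_k\le0$, then
\[
\frac{\beta_k-u\beta_j}{\sqrt{1-u^2}}\ge\beta_k\sqrt{\frac{1-u}{1+u}}\ge\beta_k ,
\]
so $D_u^{jk}\ge\Phi(\beta_k/\tau)$. This lower bound is non-decreasing in $\tau$, so the association inequality gives $\E^{(j)}[D_u^{jk}]\ge q_k$. The claim follows, and hence
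\[
K_j\ge\frac12\sum_{k:\,\beta_k\ge\beta_j}w_k^2\rho_{jk}^2q_k .
\]
For any $j,k$, at least one of $\beta_k\ge\beta_j$ and $\beta_j\ge\beta_k$ holds. Therefore
\[
\sum_{j\in A}w_j^2q_jK_j\ge\frac14\sum_{j,k\in A}q_jq_k(\W_j\W_k^T)^2=\frac14\Big\lVert\sum_{j\in A}q_j\W_j^T\W_j\Big\rVert_F^2\ge\frac{N_A^2}{4n}.
\]
The last step, as in the bound of \citet{welch}, uses that this $n\times n$ matrix has trace $N_A$.
\end{proof}

\subsection{Training with a zero threshold}

\begin{proof}[Proof of Theorem~\ref{th:zero}]
Let $U=\{j:b_j^{t+1}\ge b_j^t\}$. For $j\in U$, equation \eqref{eq:update} gives $\partial\J_{AE}/\partial b_j\le0$, so $K_j\le1$ by \eqref{eq:K}. Lemma~\ref{lem:gain} then gives $N_U^2/(\kappa n)\le N_U$. At a stationary point $U$ contains every unit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:width}]
\emph{Step 1: one-dimensional estimates.} Each $\W_j\x$ has the law of $X=\tau g$. Define
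\[
q(z)=\Pr(X>-z)=\E\Phi(z/\tau),\qquad \nu(z)=\E[X\mathbf 1\{X>-z\}]=\E[\tau\varphi(z/\tau)],\qquad \alpha=q/\nu ,
\]
so that $q_j=q(b_j)$ and $\nu_j=\nu(b_j)$. Let $\psi(z)=q'(z)=\E[\varphi(z/\tau)/\tau]$. Jensen's inequality gives $\Lambda\ge1$. We have
\[
\lvert\nu'(z)\rvert=\lvert z\rvert\psi(z)\le\tfrac14,\qquad -z\,q(z)\le\nu(z)\le\sqrt{q(z)(1-q(z))},\qquad \psi\le\Lambda\min(0.4,\sqrt q).
\]
The first bound uses $\nu'=-z\psi$ and $\lvert z\rvert\varphi(z)\le\frac14$. The upper bound on $\nu$ is Cauchy--Schwarz for a covariance, and for $\tau=1$ it shows that $\varphi^2\le\Phi$. The bound on $\psi$ follows from this, from $\varphi\le0.4$, and from Cauchy--Schwarz.

Now $\nu\cdot(\log\alpha)'=\psi\cdot(\nu/q+z)\ge0$. For $z\le0$ this is at most $\psi\nu/q\le\Lambda$. For $z>0$ we have $\nu\le\frac12\le q$, so it is at most $0.4\Lambda+\frac14\le\Lambda$.

Suppose $\lvert z-b\rvert\le2\eta\nu(b)$. Then $\nu(z)\ge(1-\eta/2)\nu(b)\ge0.95\,\nu(b)$, and the same holds between $b$ and $z$. So $\lvert\log\alpha(z)-\log\alpha(b)\rvert\le2.11\eta\Lambda$. Since $\eta\Lambda\le0.1$, we get $\lvert\alpha(z)/\alpha(b)-1\rvert\le\varepsilon:=3\eta\Lambda$. Therefore
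\begin{equation}\label{eq:step}
\int_b^{b+2\eta\nu(b)d}\alpha(z)\,dz\le2\eta\,q(b)\,(d+\varepsilon)\qquad\text{for all }b\in\mathbb R,\ d\in[-1,1].
\end{equation}

\emph{Step 2: a potential that does not involve the weights.} Let $S=\eta T\ge1$ and $B=\sqrt S$, and put
\[
\Psi(b)=\int_{-\infty}^b\alpha(z)\,\mathbf 1\{z\ge-B-1\}\,dz .
\]
This function is non-negative and non-decreasing. We know that $\alpha$ is non-decreasing, that $\alpha(z)\le1/\lvert z\rvert$ for $z<0$, and that $\alpha(0)=\sqrt{\pi/2}/\E[\tau]\le1.26\Lambda$. Hence $\Psi(0)\le1.26\Lambda+\log(B+1)$.

\emph{Step 3: one iteration.} Put $d_j=1-\min(K_j,2)\in[-1,1]$. By \eqref{eq:update} and \eqref{eq:K}, $b_j^{t+1}\le b_j^t+2\eta\nu_jd_j$. Let $A=\{j:b_j^t\ge-B\}$. Since $2\eta\nu_j\le1$, inequality \eqref{eq:step} gives
\[
\Psi(b_j^{t+1})-\Psi(b_j^t)\le
\begin{cases}2\eta q_j(d_j+\varepsilon),&j\in A,\\ 2\eta q_j(1+\varepsilon),&j\notin A.\end{cases}
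\]
Apply Lemma~\ref{lem:gain} to $V=\{j\in A:K_j\le2\}$:
\[
\sum_{j\in A}q_j\min(K_j,2)\ge\frac{N_V^2}{\kappa n}+2(N_A-N_V)\ge2N_A-\kappa n .
\]
Thus $\sum_{j\in A}q_jd_j\le\kappa n-N_A$. By symmetry and Chebyshev's inequality, $q(-B)\le1/(2S)$, so $N_{A^c}\le m/(2S)$. Writing $N^t=\sum_jq_j^t=N_A+N_{A^c}$, we obtain
\[
\sum_j\big(\Psi(b_j^{t+1})-\Psi(b_j^t)\big)\le2\eta\Big(\kappa n-(1-\varepsilon)N^t+\frac mS\Big).
\]

\emph{Step 4: summation.} Summed over $t<T$, the left side is at least $-m\Psi(0)$, because $b_j^0\le0$. Hence
\[
\frac{1-\varepsilon}{mT}\sum_{t<T}N^t\le\frac{\kappa n}m+\frac{1+\Psi(0)/2}S .
\]
Finally, $1+\Psi(0)/2\le1+0.63\Lambda+\frac12\log(2\sqrt S)\le2\Lambda+\log S$.
\end{proof}

\subsection{The standard objectives}

\begin{proof}[Proof of Theorem~\ref{th:sae}]
Keep only the term $k=j$ in \eqref{eq:terms}. It equals $\cov(s'(a_j),h_j)=\Phi(-b_j)H(b_j)$. Since $\nu_j=\varphi(b_j)$,
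\begin{equation}\label{eq:self}
\frac{\partial\J_{AE}}{\partial b_j}\ge2\Phi(-b_j)H(b_j)-2\varphi(b_j)=-2\Phi(b_j)H(-b_j).
\end{equation}
Hence $b_j^{t+1}\le F(b_j^t)$, where $F(b)=b-\eta\Phi(b)(\lambda-2H(-b))$. The map $F$ is non-decreasing, because
\[
F'(b)\ge1-\eta\lambda\varphi(b)-2\eta\Phi(b)\Phi(-b)\ge1-\eta(\lambda+1)/2\ge0 .
\]
For $b\ge b_*$ we have $\lambda-2H(-b)=2\int_{b_*}^b\Phi(-z)\,dz\ge2\Phi(-b)(b-b_*)$. The function $\Phi(b)\Phi(-b)$ is unimodal, so it is at least $\theta$ on $[b_*,\max(b_*,b_j^0)]$. On this interval $F(b)-b_*\le(1-2\eta\theta)(b-b_*)$, and $0\le1-2\eta\theta<1$. Let $c_t$ be the claimed bound, which lies in the interval. If $b_j^t\le c_t$, then $b_j^{t+1}\le F(c_t)\le c_{t+1}$. The bound follows by induction.

For orthonormal rows \eqref{eq:self} is an equality, so $b_j=b_*$ is stationary for $\R=\sum_j\E[h_j]$. Finally, $H(-b)=H(b)-b$ gives $b_*=-\lambda/2+H(b_*)$. As $\lambda\to\infty$ we have $b_*\to-\infty$ and $0\le H(b_*)\le\varphi(b_*)=o(1/\lvert b_*\rvert)$. So $\Phi(b_*)\sim\Phi(-\lambda/2)$.
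\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cae}]
The penalty equals $\sum_j\Phi(b_j)$, whose bias gradient is $\varphi(b_j)=\nu_j$. By \eqref{eq:K}, stationarity means $K_j=1-\lambda/2$ for all $j$. Apply Lemma~\ref{lem:gain} to the set of all units.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dae}]
Given $\x$, we have $h_j(\tilde\x)=\sigma w_j(X_j+z_j)_+$, where the $X_j=\W_j\boldsymbol\xi/w_j$ are standard normal with correlations $\rho_{jk}$. By \eqref{eq:price},
\[
\R_\sigma=\E_{\x}\sum_{j,k}w_j^2w_k^2\,\rho_{jk}\int_0^{\rho_{jk}}\E_u\big[\mathbf 1\{X>-z_j\}\mathbf 1\{Y>-z_k\}\big]\,du .
\]
Every term is non-negative and non-decreasing in every bias. The diagonal terms equal $w_j^4\E[V(z_j)]$, where $V(z)=\var[(g+z)_+]$. Direct computation gives $V'(z)=2H(z)\Phi(-z)$, which is positive and bounded, and $V(0)=(\pi-1)/(2\pi)$. Differentiating the diagonal term of unit $j$ gives the first claim. The second follows from \eqref{eq:dae} and $V(z_j)\ge V(0)\mathbf 1\{a_j>0\}$.

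For optimality, fix any data distribution. Take $\W=\mathbf I$, $b_j=\sqrt\sigma$ and $\mathbf b_d=-\sigma H(0)\mathbf 1$, and let $\sigma\to\infty$. Then $\Pr(h_j>0)\to1$. The $j$th coordinate of $(\x-\y(\tilde\x))/\sigma$ tends to $H(0)-(\xi_j)_+$ in $L^2$. So $\J_{DAE}/\sigma^2\to nV(0)$, and the ratio of the two sides of the inequality tends to $1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dae}]
Let $\gamma=\sqrt{1+\sigma^2}$. Then $\tilde\x/\gamma$ is standard Gaussian and $\E[\x\mid\tilde\x]=\tilde\x/\gamma^2$. Dividing all biases by $\gamma$ gives a network that maps $\tilde\x/\gamma$ to $\y(\tilde\x)/\gamma$, with the same active units. Stationarity in $\mathbf b_d$ centers its output, so it satisfies (G). In terms of its quantities $\nu_j$ and $K_j$, we have $\partial\J_{DAE}/\partial b_j=2\gamma\nu_j(K_j-\gamma^{-2})$. Hence $K_j=\gamma^{-2}$ for all $j$. Apply Lemma~\ref{lem:gain} to the set of all units.
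\end{proof}

\subsection{The extremal networks}

\begin{proof}[Proof of Proposition~\ref{pr:tight}]
In case (c), let $\x$ be standard Gaussian and put $z=-\Phi^{-1}(q)$. In case (b), put $z=0$ and let the coordinates of $\x$ be i.i.d., equal to $\sqrt{(1-q)/q}$ with probability $q$ and to $-\sqrt{q/(1-q)}$ otherwise.

Let $w=\sqrt{(1-\sigma_r)/2}$. For each coordinate $i$, take four units with rows $\pm w\mathbf e_i^T$ and biases $\pm wz$, using all four choices of sign. Since $a_+-(-a)_+=a$, we get $y_i=w^2(x_i-z)+w^2(x_i+z)$. So $\res=\sigma_r\x$, and every unit has residual level $v=\sigma_rw$. Moreover, every unit $k$ has $\E[s'(a_k)\W_k\res]=v\Gamma(q)$. This follows from $\E[g\mathbf 1\{g>\pm z\}]=\varphi(z)$ in case (c), and from $\E(x_i)_+=\E(-x_i)_+=\sqrt{q(1-q)}$ in case (b). The unit $j$ with row $w\mathbf e_1^T$ and bias $-wz$ has activity $q$.

For the last claim, take $\lambda=2v\Gamma(q)/q$, so that $q_*=q$. Take $\R=\sum_kc_k\E[h_k]$, with the constants $c_k=q/q_k$ computed at this network. Then $\partial\R/\partial b_j=q_j$, and all bias gradients of $\J_{AE}+\lambda\R$ vanish. With the weights held fixed, $q_j^t=q_*$ for all $t$.
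\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:frame}]
When $n\ge4$ is a power of $4$, there are $n/2+1$ orthonormal bases of $\mathbb R^n$ such that vectors from different bases have inner product $\pm n^{-1/2}$ \citep{ccks}. Take the vectors of $L$ of these bases and their negatives as rows, with a common bias $b$. By \eqref{eq:mix}, all units have the same gain
\[
K(b)=\int_{-1}^1D_u\,du+\frac{m-2n}{2\sqrt n}\int_{-1/\sqrt n}^{1/\sqrt n}D_u\,du,\qquad D_u=\Phi\Big(b\sqrt{\frac{1-u}{1+u}}\Big).
\]
Fix $\zeta>0$ and choose $b$ with $\Phi(b)=\zeta n/m=\zeta/(2L)$. Then $b\to-\infty$ and $b^2=O(\log n)$. The first integral tends to $0$ by dominated convergence. Since $(\log\Phi)'(z)=O(1+\lvert z\rvert)$, we have $D_u=\Phi(b)\exp(O(b^2/\sqrt n))$ uniformly in the second integral. So $K(b)\to\zeta$.

The bias gradient of $\J_{AE}+\lambda\R$ is the same for all units and equals
\[
2\varphi(b)\Big(K(b)-1+\frac{\lambda\Phi(b)}{2\varphi(b)}\Big)=2\varphi(b)\,(\zeta-1+o(1)).
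\]
It is continuous in $b$. For every fixed $\epsilon\in(0,1)$ and all large $n$, it has opposite signs at $\zeta=1-\epsilon$ and $\zeta=1+\epsilon$. It therefore vanishes at some $b$ with $\Phi(b)=(1+o(1))\,n/m$.
\end{proof}

\end{document}
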